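# A Second-Moment Proof of the Regret Bounds for Personalized Activity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Song, van der Schaar, Xu and Pottie gave sublinear regret bounds for an algorithm that selects activity classifiers by adaptively partitioning a context space. This paper gives a short proof from one variance computation and one counting argument. It needs no concentration inequality and no division of the classifiers into near-optimal and sub-optimal ones. We obtain their worst case bound for every context sequence, assuming only that the rewards have bounded variance. Their best case bound $O(T^{2/3})$ is false as stated, by exactly one logarithmic factor: the sharp order for their algorithm is $T^{2/3}\ln T$. We prove this, and show that $O(T^{2/3})$ holds once the logarithm is deleted from the algorithm's control function. The same proof covers active learning with costly labels.

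**Index Terms:** Activity classification, contextual bandits, active learning, adaptive partitioning, regret analysis

## I. INTRODUCTION

A wireless health system that monitors patients through wearable sensors must decide which activity classifier to run for each request. The best choice depends on context, such as the patient's age, and has to be learned while the system operates. Xu *et al.* [1] proposed an algorithm that refines a partition of the context space where requests accumulate. Within each subspace it alternates between forced exploration and greedy selection. Their main theorem bounds its regret for two context arrival processes.

An analysis of this algorithm faces three difficulties: 1) the rewards averaged in a subspace come from different contexts and so have different means; 2) the number of rewards averaged is random and depends on the rewards themselves; 3) the partition can grow unevenly.

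Our proof uses the fact that the partition depends only on the contexts, so the subspace serving a given request is not random. The first two difficulties are then settled by computing a second moment. The third is settled by cutting the partition tree at one level. Each step is a short lemma proved from first principles, and the theorem follows by adding the two estimates.

Section II compares this argument with earlier ones, and Section III fixes the model. Section IV states the algorithm and the theorem, which Section V extends to costly labels. Section VI concludes. The Appendix contains the full proof.

## II. RELATED WORKS

### A. Contextual bandits with adaptive partitions

The algorithm, its parameters and the target rates are due to [1]. Its closest predecessor is the work of Tekin and van der Schaar [2], which combines adaptive hypercube partitions with control functions. Adaptive context partitions were analyzed earlier by Slivkins [3]. Counting subspaces level by level up to a cutoff is standard in that literature, and our Lemma 2 adapts this idea.

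The proof in [1] has four lemmas. It separates sub-optimal from near-optimal classifiers by a tuned threshold, compares the estimates with auxiliary best and worst reward processes, and applies a Chernoff bound. It also uses bounds on the depth of the partition and a compatibility condition between the exploration and partitioning parameters. Our proof needs none of these steps.

### B. Forced exploration

Deterministic exploration schedules, including schedules for heavy-tailed rewards, were studied without contexts in [4]. From the usual analysis of $\varepsilon$-greedy (see, e.g., [5]) we take the observation that a greedy choice loses at most twice the largest estimation error. That analysis controls the error through an exponential tail inequality and a union bound. In contrast, we bound the expected error directly. No failure event has to be handled, and the control function needs no logarithm.

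### C. Sample means with random sample sizes

The technique behind our variance computation is classical. Weighting a martingale by a decreasing sequence goes back to Hájek and Rényi [6] and Chow [7]. Comparing it with a constant plus its accumulated variance goes back to Dubins and Savage [8]. Shin, Ramdas and Rinaldo [9] study the risk of bandit sample means in much greater generality. The case needed here takes a few lines and is proved in full. No result from these references is assumed.

## III. SYSTEM MODEL

### A. Contexts and Rewards

There is a set $\mathcal F$ of $K$ classifiers and a context space $\Theta=[0,1]^d$ with $d\ge1$. In slot $t$ a request with context $\theta^t$ arrives, and the learner selects $\sigma^t\in\mathcal F$ and earns a reward $r^t$. As in the regret definition of [1], the context sequence is fixed. Random arrivals that do not react to the learner or its rewards are covered by conditioning on them.

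Classifier $f$ has unknown mean reward $\mu_\theta(f)$ at context $\theta$. Let $\mathcal H^t$ be the history up to and including the decisions of slot $t$, but excluding its reward. The noise $\xi^t=r^t-\mu_{\theta^t}(\sigma^t)$ satisfies

$$
E[\xi^t\mid\mathcal H^t]=0,\qquad E[(\xi^t)^2\mid\mathcal H^t]\le v^2 \tag{1}
$$

for some constant $v$. This includes the bounded rewards used in [1].

**Assumption (Lipschitz).** There are $L,\alpha>0$ such that $|\mu_\theta(f)-\mu_{\theta'}(f)|\le L\|\theta-\theta'\|^\alpha$ for all $f,\theta,\theta'$.

We use the Euclidean norm. Another norm would change only $L$.

### B. Learning Regret

Let $g^t=\max_f\mu_{\theta^t}(f)-\mu_{\theta^t}(\sigma^t)$ be the loss in slot $t$. Then $0\le g^t\le\Delta$, where $\Delta=\max_{\theta,f,f'}(\mu_\theta(f)-\mu_\theta(f'))<\infty$. By (1), the regret is

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\max_f\mu_{\theta^t}(f)-E\sum_{t=1}^T r^t=E\sum_{t=1}^T g^t. \tag{2}
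$$

Throughout, $T\ge3$. Implied constants may depend on the model constants and the algorithm's parameters, but not on $T$ or the context sequence.

## IV. PERSONALIZED ACTIVITY CLASSIFICATION

### A. Algorithm Description

For $l\ge1$, the *level $l$ subspaces* are the $2^{d(l-1)}$ dyadic cubes of side $2^{1-l}$ that partition $\Theta$. Each has $2^d$ children of level $l+1$. The algorithm has parameters $A>0$, $p>0$ and $0<z<1$, and the control function

$$
D(t)=t^z(\ln t)^\kappa,\qquad \kappa\in\{0,1\}.
$$

**The algorithm of [1] is the case $\kappa=1$.** The case $\kappa=0$, meaning $D(t)=t^z$, requires no extra argument.

Each active subspace $C$ stores, for every $f$, the number $N_C(f)$ of rewards it has recorded for $f$ and their average $\bar r_C(f)$. Both are zero when $C$ is activated.

**Algorithm 1** (from [1]). Initially only $\Theta$ is active. In slot $t$:

1. Find the active subspace $C=C^t$ containing $\theta^t$, and let $l_t$ be its level. We say that $C$ *serves* request $t$.
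2. If some $f$ has $N_C(f)\le D(t)$, select any such $f$ (*exploration*). Otherwise select an $f$ maximizing $\bar r_C(f)$ (*exploitation*).
3. Record $r^t$ by updating $N_C(\sigma^t)$ and $\bar r_C(\sigma^t)$.
4. If $C$ has now served at least $A2^{pl_t}$ requests, deactivate it and activate its children.

The pseudocode in [1] has a strict inequality in Step 2, while its text has the weak one. Our proof applies to both.

### B. Learning Regret Analysis

**Definition** (from [1]). In the *worst case arrival process*, the contexts are spread uniformly over $\Theta$ with minimum distance $T^{-1/d}$. In the *best case arrival process*, $\theta^1,\dots,\theta^T$ lie in a single subspace of level $\lceil(\log_2T)/p\rceil+1$.

**Theorem 1.** *Let $A>0$, $\kappa\in\{0,1\}$ and $z=2\alpha/p$.*

*(a) Let $p=\big(3\alpha+\sqrt{9\alpha^2+8\alpha d}\big)/2$. For every context sequence, and in particular for the worst case arrival process,*

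$$
\mathrm{Reg}(T)=O\big(T^{1-\frac{\alpha}{p+d}}(\ln T)^\kappa\big)=O\big(T^{\frac{d+\alpha}{d+1.5\alpha}}\big).
$$

*(b) Let $p=3\alpha$. For the best case arrival process,*

$$
\mathrm{Reg}(T)=O\big(T^{2/3}(\ln T)^\kappa\big).
$$

*(c) In the setting of (b), suppose that some classifier is at least $\varepsilon>0$ below the optimal mean reward at every context. Then $\mathrm{Reg}(T)\ge\varepsilon D(T/2)$ for all large $T$, so the order in (b) is exact.*

*Proof:* The proof is given in the Appendix.

Part (a) contains the worst case bound of [1], whose exponent is derived in equation (17) there. For example, $d=2$ and $\alpha=1$ give $p=4$ and regret $O(T^{5/6}\ln T)$, which implies the rate $O(T^{6/7})$ quoted in [1].

For the best case, [1] states $O(T^{2/3})$ with $\kappa=1$. Part (c) refutes this: take two classifiers of equal cost, one always right and one always wrong. Part (b) with $\kappa=1$ is therefore the strongest valid bound for the original algorithm. Part (b) with $\kappa=0$ gives the stated rate with the same $p$ and $z$.

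## V. PERSONALIZED ACTIVITY CLASSIFICATION WITH ACTIVE LEARNING

### A. Labeling Cost and Algorithm

Suppose now that observing $r^t$ requires a label, at a cost $\delta^t\ge0$ with $E[\delta^t\mid\mathcal H^t]\le\bar\delta$. The expected total labeling cost is added to (2).

**Algorithm 2** (from [1]). Run Algorithm 1, but request a label and perform Step 3 only in exploration slots.

### B. Learning Regret

**Theorem 2.** *Theorem 1 also holds for Algorithm 2, with labeling costs included.*

*Proof:* Both lemmas in the Appendix are proved for both algorithms. Labels add at most $\bar\delta$ times the expected number of exploration slots. The upper bounds therefore follow on replacing $\Delta$ by $\Delta+\bar\delta$ in (5). The proof of (c) is unchanged because the costs are nonnegative. ∎

## VI. CONCLUSIONS

The regret guarantees for the algorithms of [1] follow from a second-moment bound for a single slot and a deterministic count of subspaces. This argument removes the uniformity assumption on worst case arrivals and allows rewards with only bounded variance. It also determines the exact best case order and shows that the logarithm in the control function can be dropped.

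## REFERENCES

[1] J. Xu, L. Song, M. van der Schaar, J. Y. Xu, and G. J. Pottie, "Personalized active learning for activity classification in wireless health," manuscript. All comparisons and equation numbers refer to this manuscript. See also the same authors' "Personalized active learning for activity classification using wireless wearable sensors," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 5, pp. 865–876, 2016.

[2] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568.

[3] A. Slivkins, "Contextual bandits with similarity information," arXiv:0907.3986.

[4] S. Vakili, K. Liu, and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," arXiv:1106.6104.

[5] D. J. Foster and A. Rakhlin, "Foundations of reinforcement learning and interactive decision making," arXiv:2312.16730.

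[6] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, vol. 6, pp. 281–283, 1955.

[7] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, pp. 107–111, 1960.

[8] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Nat. Acad. Sci. USA*, vol. 53, pp. 274–275, 1965.

[9] J. Shin, A. Ramdas, and A. Rinaldo, "On the bias, risk and consistency of sample means in multi-armed bandits," arXiv:1902.00746.

## APPENDIX: PROOF OF THEOREM 1

Step 4 depends only on the contexts, so $C^t$ and $l_t$ are not random. The first lemma bounds the loss from exploitation in one slot.

**Lemma 1.** *For either algorithm and every $t\ge3$,*

$$
E\big[g^t\,\mathbf 1\{t\text{ is an exploitation slot}\}\big]\le 2L\big(\sqrt d\,2^{1-l_t}\big)^\alpha+4v\sqrt{K/D(t)}.
$$

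*Proof:* Fix $t$ and $f$, and write $C=C^t$ and $D=D(t)>0$. For $s<t$, let $I_s$ indicate that the reward of slot $s$ is recorded in $\bar r_C(f)$. Put

$$
N_s=\sum_{u\le s}I_u,\qquad S_s=\sum_{u\le s}I_u\xi^u,\qquad Y_s=\frac{S_s}{N_s+D},
$$

so that $Y_0=0$. The history $\mathcal H^s$ determines $I_s$, $N_s$ and $S_{s-1}$. Hence (1) and $N_s\ge N_{s-1}$ give

$$
E[Y_s^2\mid\mathcal H^s]\le\frac{S_{s-1}^2+v^2I_s}{(N_s+D)^2}\le Y_{s-1}^2+\frac{v^2I_s}{(N_s+D)^2}.
$$

On the slots with $I_s=1$, the counter $N_s$ takes the successive values $1,2,\dots$. Taking expectations and summing over $s<t$, we find that $Y(f):=Y_{t-1}$ satisfies

$$
E[Y(f)^2]\le v^2\sum_{n\ge1}\frac1{(n+D)^2}\le\frac{v^2}{D}. \tag{3}
$$

Thus $Z=\max_f|Y(f)|$ has $(EZ)^2\le\sum_fE[Y(f)^2]\le Kv^2/D$.

If $t$ is an exploitation slot, then every $f$ has $N_{t-1}\ge D$, so $|S_{t-1}|/N_{t-1}\le2|Y(f)|\le2Z$. The estimate $\bar r_C(f)$ equals $S_{t-1}/N_{t-1}$ plus an average of values $\mu_\theta(f)$ with $\theta\in C$. Since $C$ has diameter $\sqrt d\,2^{1-l_t}$,

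$$
|\bar r_C(f)-\mu_{\theta^t}(f)|\le L\big(\sqrt d\,2^{1-l_t}\big)^\alpha+2Z\qquad\text{for all }f.
$$

The selected classifier maximizes $\bar r_C$, so $g^t$ is at most twice the right side. Taking expectations proves the lemma. ∎

The second lemma involves no probability. Let $X$ be the number of exploration slots up to time $T$. Set $q=d$ for an arbitrary context sequence and $q=0$ for the best case arrival process.

**Lemma 2.** *If $p>\alpha$, then for either algorithm and on every sample path,*

$$
\sum_{t=1}^T2^{-\alpha l_t}=O\big(T^{1-\frac\alpha{p+q}}\big),\qquad X=O\big(T^{\frac q{p+q}}D(T)\big). \tag{4}
$$

*Proof:* Consider only the first $T$ requests, and call a subspace *used* if it serves one of them. Let $m=\lceil(\log_2T)/(p+q)\rceil$, so that $T\le2^{(p+q)m}\le2^{p+q}T$. For both values of $q$, each level $l\le m$ has at most $2^{ql}$ used subspaces, and each serves at most $(A+1)2^{pl}$ requests. Therefore

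$$
\sum_{t=1}^T2^{-\alpha l_t}\le(A+1)\sum_{l=1}^m2^{(p+q-\alpha)l}+T2^{-\alpha m}=O\big(2^{(p+q-\alpha)m}\big),
$$

which is the first bound.

A used subspace of level greater than $m$ has a parent that served at least $A2^{pm}$ requests. Each request is served once, so there are at most $2^dT/(A2^{pm})=O(2^{qm})$ such subspaces. Also, a subspace whose last request arrives at time $u\le T$ has at most $K(D(u)+1)$ exploration slots, because each increments a counter that is at most $D(u)$.

For $q=d$ there are $O(2^{dm})$ used subspaces in all, so $X=O(2^{dm}D(T))$, as required.

For $q=0$, the $O(1)$ used subspaces of level greater than $m$ contribute $O(D(T))$. The others form a nested chain and serve consecutive blocks of requests. The one of level $l$ thus has $u\le\sum_{j\le l}(A+1)2^{pj}=O(2^{pl})$. Together they contribute $O\big(\sum_{l\le m}2^{pzl}(\ln T)^\kappa\big)=O(D(T))$. ∎

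**Proof of Theorem 1:** Bound the loss by $\Delta$ in the first two slots and in exploration slots, and use Lemma 1 otherwise. Since $D(t)\ge t^z$ for $t\ge3$, Lemma 2 gives

$$
\begin{aligned}
\mathrm{Reg}(T)&\le\Delta(2+EX)+2L(2\sqrt d)^\alpha\sum_{t=1}^T2^{-\alpha l_t}+4v\sqrt K\sum_{t=1}^Tt^{-z/2}\\
&=O\Big(T^{z+\frac q{p+q}}(\ln T)^\kappa+T^{1-\frac\alpha{p+q}}+T^{1-\frac z2}\Big).
\end{aligned} \tag{5}
$$

In both (a) and (b), $p$ is the positive root of $p^2=3\alpha p+2\alpha q$, so $z=2\alpha/p=(p-\alpha)/(p+q)$. The first two powers of $T$ in (5) are therefore equal. The third is no larger, because $z/2=\alpha/p\ge\alpha/(p+q)$. Hence

$$
\mathrm{Reg}(T)=O\big(T^{1-\frac\alpha{p+q}}(\ln T)^\kappa\big).
$$

(a) Take $q=d$. Since $p>3\alpha$, we have $p=3\alpha+2\alpha d/p<3\alpha+d$, and so

$$
1-\frac\alpha{p+d}<1-\frac\alpha{3\alpha+2d}=\frac{d+\alpha}{d+1.5\alpha}.
$$

The strict inequality absorbs the logarithm.

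(b) Take $q=0$ and $p=3\alpha$, which gives the exponent $2/3$.

(c) By (4), $X=O(T^{2/3}(\ln T)^\kappa)$, which is less than $T/2$ for large $T$. On every sample path, some $t\in(T/2,T]$ is then an exploitation slot. By that time every classifier, including the inferior one, has been selected at least $D(t)\ge D(T/2)$ times. By (2), $\mathrm{Reg}(T)\ge\varepsilon D(T/2)$. ∎
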